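\documentclass[10pt,onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Polynomial-Time MMSE Estimation From Measurement Pairs Below a Universal SNR Ratio}
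\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal with independent coefficients in a unitary dictionary is observed twice in Gaussian noise, once directly and once through a linear system. Its minimum mean squared error (MMSE) estimate is a sum of exponentially many terms, and partially linear estimation was proposed as a substitute when the second measurement is the weaker one. We show that once the ratio of the two signal-to-noise ratios is below an absolute constant, the MMSE itself can be attained to any accuracy in polynomial time. If the strength of the system is measured by the norm of its Gram matrix with signs removed, this holds for every prior with independent coefficients. For two-point priors, and for sparse priors with a Laplacian or heavier slab, the ordinary operator norm suffices. The known spectral conditions deteriorate as the signal becomes stronger or sparser, whereas ours does not. As a consequence, optimal detection of binary symbols takes polynomial time on every sufficiently well-conditioned channel, at every noise level. The guarantees are averaged over the signal and the noise; posterior sampling for worst-case measurements is NP-hard in the same regime.
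\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a vector $X\in\RN^M$ has independent coefficients in a unitary dictionary. From a noisy copy $Z$ of $X$, the minimum mean squared error (MMSE) estimate is obtained by scalar shrinkage. A second measurement $Y=\bH X+U$ couples the coefficients. Under a sparsity-inducing mixture prior, $\EE[X|Y,Z]$ then has $2^M$ terms, which are commonly pruned by a heuristic search \cite{SPZ08}. Michaeli, Sigalov and Eldar \cite{MSE11} proposed instead the partially linear MMSE (PLMMSE) estimator, and recommended it particularly when the signal-to-noise ratio (SNR) of $Y$ is much lower than that of $Z$. Linearity in $Y$ has a cost even there. For instance, with $\pm1$ coefficients, $\bH=\bI$ and fixed noise levels, the optimal estimate is a hyperbolic tangent and the excess error of any partially linear rule is proportional to $M$. This raises the question of whether anything has to be given up in this regime.

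The general tool available for deterministic $\bH$ is a spectral condition, which originated with spin systems \cite{BB19,EKZ22} and was carried over to linear inverse problems by Montanari and Wu \cite{MW24} and by Bruna and Han \cite{BH24}. In our setting it requires the SNR ratio to be at most of order $1/\chi$, where $\chi$ is the largest posterior variance that a coefficient can have in the scalar denoising problem, in units of the noise variance. For symbols $\pm\Delta$ in unit noise $\chi=\Delta^2$, and for a coefficient that is active with probability $p$ it grows like $\log(1/p)$. The admissible ratio therefore tends to zero for strong or sparse signals. The extension in \cite{KLR22} allows only a few eigenvalues to violate the condition. Stronger results for sparse priors \cite{KSTZ26,LXC26}, like the analysis of message passing \cite{RSF19}, concern random measurement matrices.

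In this paper we obtain a threshold that does not involve $\chi$. The obstacle is that a small but positive fraction of the coefficients is left undecided by $Z$ between distant values. These coefficients interact strongly, however small the SNR ratio is. Rare strongly coupled regions have been handled in Ising models by using the geometry of a lattice \cite{AEGP23} or of a sparse random graph \cite{LMRW24}. Here the matrix may be dense, signed and deterministic, so no such geometry is available. We use instead the randomness of the measurements, through an integral inequality for the difference between two posterior samples.

Several of our ingredients are known. The symmetry of two independent copies goes back to Ginibre \cite{G70} and Lebowitz \cite{L74}, and our auxiliary Gaussian field is the Hubbard--Stratonovich field, used as in \cite{BB19}. One of our two estimates is a walk expansion in the spirit of \cite{BFS82}. We pass from covariances to variances by stochastic localization \cite{E13,CE22}, and the route from a weak Poincar\'e inequality to a sampler follows \cite{AEGP23,HMRW24}. The new steps are Theorem~\ref{thm:mixture} and Lemma~\ref{le:tail}, which together show that the operator norm alone controls the rare strong couplings.

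Section~\ref{sec:main} gives the algorithm and the main theorem. Section~\ref{sec:relax} states the two inequalities behind it. Sections~\ref{sec:deblur} and~\ref{sec:detect} treat blurred/noisy image pairs and well-conditioned channels. The theorems are proved in the appendices.

\section{MMSE Estimation From Measurement Pairs}
\label{sec:main}

Matrices are set in boldface. We write $\|\cdot\|$ for the Euclidean and operator norms, $|\bA|$ for the matrix with entries $|A_{ij}|$, and $\TV$ for total variation distance. The vector $x_{-i}$ is $x$ without its $i$th entry, and $x^{i,s}$ is $x$ with its $i$th entry replaced by $s$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

As in \cite{MSE11}, let $Y=\bH X+U\in\RN^N$ and $Z=\bG X+V\in\RN^M$, where $\bG^T\bG=\alpha^2\bI$ with $\alpha>0$. The noises are white and Gaussian with variances $\sigma_U^2$ and $\sigma_V^2$, and $X,U,V$ are independent. The entries of $\bPsi^TX$ are independent for some unitary $\bPsi$. After replacing $X$, $Y$ and $Z$ by $\alpha\bPsi^TX/\sigma_V$, $Y/\sigma_U$ and $\bPsi^T\bG^TZ/(\alpha\sigma_V)$, the model reads
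\begin{equation}\label{eq:model}
Y=\bPhi X+U,\qquad Z=X+V,\qquad \bPhi=\frac{\sigma_V}{\alpha\sigma_U}\bH\bPsi .
\end{equation}
Now $U$ and $V$ are standard Gaussian, and $X$ has a product law $\pi=\pi_1\otimes\dots\otimes\pi_M$. We work with \eqref{eq:model} from here on and put $\bJ=\bPhi^T\bPhi$. Thus $\|\bJ\|$ is the ratio of the SNR of $Y$, in its strongest direction, to that of $Z$.

We call a scalar prior \emph{admissible} if it is supported on at most two points, or if it has the form
\begin{equation}\label{eq:slab}
a\,\delta_0+b(x)\,dx,\qquad a\ge0,\quad b>0,\quad |\log b(x)-\log b(x')|\le|x-x'| .
\end{equation}
Nothing is assumed about the locations and probabilities of the two points, or about the mass of the spike. For $\rho>0$, consider the following conditions.
\begin{enumerate}
\item[(A)] $\|\,|\bJ|\,\|\le\rho$, and the priors $\pi_i$ are arbitrary.
\item[(B)] $\|\bJ\|\le\rho$, and every $\pi_i$ is admissible.
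\end{enumerate}

Let $\pi_i^{h,q}(dx)\propto\exp(hx-qx^2/2)\pi_i(dx)$ be the posterior in a scalar denoising problem. We count an arithmetic operation, a standard random draw, and a draw from $\pi_i^{h,q}$ with $q\in[1,2]$ as one operation each. Algorithm~\ref{alg} starts from the exact posterior given $Z$. It splits $Y$ into $M$ weaker measurements and absorbs them one at a time by Gibbs sampling.

\begin{algorithm}[h]
\caption{Sampling from the posterior of a measurement pair.}\label{alg}
\begin{algorithmic}[1]
\STATE Draw independent $\N(0,\bI_N)$ vectors $G_1,\dots,G_M$ with average $\bar G$, and set $Y^{(k)}=Y/\sqrt M+G_k-\bar G$.
\STATE Set $R=Z$, and draw $x_i\sim\pi_i^{Z_i,1}$ independently.
\FOR{$k=1,\dots,M$}
\STATE Set $R\leftarrow R+\bPhi^TY^{(k)}/\sqrt M$ and $\bQ=\bI+(k/M)\bJ$.
\STATE Repeat $T$ times: choose $i$ uniformly, and redraw $x_i\sim\pi_i^{h,Q_{ii}}$ with $h=R_i-\sum_{j\ne i}Q_{ij}x_j$.
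\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute constants $\rho>0$ and $C$ with the following property. Assume (A) or (B), and let $\eta\in(0,1)$. If $T\ge CM^{17}\eta^{-12}$, then the law $\hat\nu_{Y,Z}$ of the output of Algorithm~\ref{alg} and the posterior $\nu_{Y,Z}$ of $X$ satisfy
\begin{equation}\label{eq:tv}
\EE\,\TV(\hat\nu_{Y,Z},\nu_{Y,Z})\le\eta .
\end{equation}
Moreover, there is a randomized estimator $\hat X$ with
\begin{equation}\label{eq:mse}
\EE\|X-\hat X\|^2\le\EE\big\|X-\EE[X|Y,Z]\big\|^2+\eta ,
\end{equation}
whose operation count is bounded by a polynomial in $M$, $N$ and $1/\eta$ that does not depend on $\pi$ or $\bPhi$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The error $\eta$ in \eqref{eq:mse} is the total over all $M$ coordinates. We have not optimized $\rho$ or the exponents, and the values given by the proof are far from practical. The following cases indicate the scope of the theorem.

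\paragraph{Gaussian mixtures}
The prior of \cite{MSE11} is $p_i\N(0,\sigma_{1,i}^2)+(1-p_i)\N(0,\sigma_{2,i}^2)$. Condition (A) covers it for all parameter values. Each $\pi_i^{h,q}$ is again a mixture of two Gaussians.

\paragraph{Heavy-tailed slabs}
A spike together with a Laplacian or Cauchy slab satisfies \eqref{eq:slab} whenever the scale of the slab is at least the noise level of $Z$. Condition (B) then applies at every sparsity level. It allows the absolute row sums of $\bJ$ to be of order $\sqrt M$.

\paragraph{Wide Gaussian slabs}
Consider a spike together with a slab $\N(0,s^2)$, $s\ge1$. Continue the log-density of the slab linearly outside $[-s^2,s^2]$ and renormalize. The new prior is admissible and lies within $e^{-s^2/2}$ of the old one in total variation. Running Algorithm~\ref{alg} with it adds at most $3Me^{-s^2/2}$ to \eqref{eq:tv}. The condition $\|\bJ\|\le\rho$ therefore also suffices for Bernoulli--Gaussian priors with $s^2\ge C\log(2M/\eta)$.

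\paragraph{Worst-case measurements}
The expectation in \eqref{eq:tv} cannot be replaced by a supremum. Let $\bPhi$ be $\sqrt{\rho/(2M)}$ times the unsigned edge--vertex incidence matrix of a simple graph on $M$ vertices, and let $X_i$ be uniform on $\pm M/\sqrt\rho$. Both (A) and (B) hold. At $Y=0$, $Z=0$, a cut that leaves $u$ edges uncut has posterior weight proportional to $e^{-Mu}$. A posterior sample is therefore a maximum cut with probability at least $1-(2/e)^M$, and sampling for all measurements is NP-hard for every $\rho>0$.

\section{Relaxation of the Gibbs Sampler}
\label{sec:relax}

For a bounded measurable function $f=f(X,Y,Z)$, define
\begin{equation}
\cE(f)=\sum_{i=1}^M\EE\,\Var(f|X_{-i},Y,Z).
\end{equation}
This is the Dirichlet form of the Gibbs sampler, averaged over the measurements. Since $f$ may depend on $(Y,Z)$ in any way, the next result excludes bottlenecks between sets of substantial mass in a typical posterior.

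\begin{theorem}\label{thm:poincare}
There is an absolute constant $\rho>0$ such that, under (A) or (B), every $f$ with $|f|\le1$ satisfies
\begin{equation}\label{eq:poincare}
\EE\,\Var(f|Y,Z)\le C\big(M^4\cE(f)\big)^{1/3}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:poincare}.
\end{IEEEproof}

The proof compares $X$ with a second posterior sample. Given the magnitudes $w_i$ of their differences, the signs follow an Ising model from which the prior and the measurements have disappeared. This model is represented by the following Gaussian mixture. For a positive semidefinite $\bA$, let $\gamma=\N(0,\bA)$, and for $w\in[0,\infty)^M$ put
\begin{equation}\label{eq:mu}
\Pi_w(\xi)=\prod_{j=1}^M\cosh(w_j\xi_j),\qquad
\cZ(w)=\int\Pi_w\,d\gamma,\qquad
d\mu_w=\frac{\Pi_w\,d\gamma}{\cZ(w)} .
\end{equation}
Let $\lambda_i(w)$ be the least constant such that
\begin{equation}\label{eq:lambda}
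\left|\int w_i\tanh(w_i\xi_i)\,F\,d\mu_w\right|\le\lambda_i(w)\left(\int\|\nabla F\|^2d\mu_w\right)^{1/2}
\end{equation}
for all bounded, continuously differentiable $F$ with bounded gradient.

\begin{theorem}\label{thm:mixture}
Let $W$ be a random vector in $[0,\infty)^M$.
\begin{enumerate}
\item[(a)] Suppose that $W_i\le|V_i|+|V_i'|$ for all $i$, where $V$ and $V'$ are standard Gaussian vectors with an arbitrary joint law. If $\|\,|\bA|\,\|\le1/256$, then $\EE\|\lambda(W)\|^2\le256^2M$.
\item[(b)] Suppose that $W$ has density $\omega(w)\cZ(w)$ and that, for some $K\ge1$,
\begin{equation}\label{eq:decay}
\omega(w)\le Ke^{-(w_i^2-s^2)}\,\omega(w^{i,s})\qquad\text{for all $w$, $i$ and $0\le s\le w_i$.}
\end{equation}
If $\|\bA\|^2\le1/(8K)$, then $\EE\|\lambda(W)\|^2\le8KM$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mixture}.
\end{IEEEproof}

The idea of part (b) is as follows. The constant $\lambda_i(w)$ is controlled by the corresponding constant for the field that the coordinates exert on coordinate $i$, in systems where $w_i$ has been lowered. These systems differ from one $i$ to another, so the operator norm of $\bA$ cannot be used at a fixed $w$. Condition \eqref{eq:decay} ensures that they all carry enough weight under the law of $W$. After averaging, every coordinate refers to the same ensemble, and the operator norm gives a contraction.

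\section{Application to Blurred/Noisy Image Pairs}
\label{sec:deblur}

In the imaging model of \cite{MSE11}, $\bG=\bI$, $\bH$ is a blur and $\bPsi$ is a wavelet basis.

\begin{corollary}
Let $\bG=\bI$, and let $\bH$ be circular convolution with any nonnegative kernel of unit sum. Suppose that each row and column of $\bPsi$ has at most $k$ nonzero entries. If $k\sigma_V^2\le\rho\sigma_U^2$, then Theorem~\ref{thm:main} applies to every prior with independent coefficients.
\end{corollary}
\begin{IEEEproof}
The rows and columns of $\bPsi$ have $\ell_1$ norm at most $\sqrt k$, so $\|\,|\bPsi|\,\|\le\sqrt k$. Since $|\bH|=\bH$ and $\|\bH\|=1$, we get $\|\,|\bJ|\,\|\le k\sigma_V^2/\sigma_U^2$.
\end{IEEEproof}

For compactly supported wavelets with a fixed number of levels, $k$ does not depend on the image size. The condition is then independent of the image size, the blur and the coefficient statistics. It does require the blurred image to be the noisier one, which is not so in the photographic experiments of \cite{MSE11}.

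\section{Application to Well-Conditioned Channels}
\label{sec:detect}

A single well-conditioned measurement can be rewritten as a pair.

\begin{corollary}\label{cor:channel}
Suppose that $\bK X$ is observed in white Gaussian noise of variance $\sigma^2>0$, and that the eigenvalues of $\bK^T\bK$ lie in $[\ell,(1+\rho)\ell]$ for some $\ell>0$. If the entries of $\sqrt\ell X/\sigma$ are independent with admissible laws, then their posterior can be sampled, and their MMSE attained, in polynomial time in the sense of \eqref{eq:tv} and \eqref{eq:mse}.
\end{corollary}
\begin{IEEEproof}
Rescale so that $\ell=\sigma=1$. Let $\bQ=\bK^T\bK$, and let $\bL$ be $\bI$ stacked above $\bPhi=(\bQ-\bI)^{1/2}$, so that $\bL^T\bL=\bQ$. Multiplying the observation by $\bK^T$ gives a sufficient statistic $R\sim\N(\bQ X,\bQ)$. With an independent standard Gaussian $G$, the vector
\[
\bL\bQ^{-1}R+(\bI-\bL\bQ^{-1}\bL^T)G
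\]
has law $\N(\bL X,\bI)$ given $X$. It is a pair $(Z,Y)$ that satisfies (B) and has the same posterior.
\end{IEEEproof}

Two-point priors remain admissible under any scaling. For binary symbols, Corollary~\ref{cor:channel} therefore holds at every noise level and with arbitrary powers for the individual users. A majority vote over samples attains the minimum bit error probability up to $\eta$ in polynomial time, although optimum multiuser detection is NP-hard in the worst case \cite{V89}. The hypothesis on $\bK$ holds with high probability for a Gaussian matrix with at least $CM$ rows, where $C$ is absolute. The corresponding ratio in \cite[Theorem~2]{MW24} depends on the prior.

\section{Conclusions}

When the filtered measurement is weaker than the direct one by a universal factor, the posterior can be sampled and the MMSE attained in polynomial time, regardless of the strength or sparsity of the signal. We proved this for all product priors under a bound on $|\bJ|$, and for admissible priors under a bound on $\bJ$ itself. We have not proved the common generalization, with arbitrary priors and only $\|\bJ\|\le\rho$. In particular, Gaussian slabs of moderate width are covered only by (A). Admissibility enters the argument solely through Lemma~\ref{le:tail}.

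\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use Theorem~\ref{thm:poincare}, with $\rho\le1/256$. A covariance computation shows that $Y^{(k)}=\bPhi X/\sqrt M+U^{(k)}$, where the $U^{(k)}$ are independent standard Gaussian vectors, independent of $(X,Z)$. Let $\nu_k$ be the posterior given $Z,Y^{(1)},\dots,Y^{(k)}$. These measurements form a pair with Gram matrix $(k/M)\bJ$, which satisfies the same condition as $\bJ$. Stage $k$ of the algorithm runs the Gibbs kernel $P_k$ of $\nu_k$. Also $\nu_M=\nu_{Y,Z}$, because $\sum_kY^{(k)}=\sqrt M\,Y$.

We first bound the density $h=d\nu_{k-1}/d\nu_k$. Let $X,X',X''$ be independent with law $\nu_{k-1}$ given the earlier measurements, where $X$ is the true signal. If $l$ is the log-likelihood of $Y^{(k)}$, then $h(x')=\int e^{l(x'')-l(x')}\nu_{k-1}(dx'')$. Integrating over $U^{(k)}$ gives
\[
\EE\int h^2d\nu_k=\EE\,h(X')=\EE\exp\big\{(X-X')^T\bJ(X''-X')/M\big\}.
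\]
Each of $Z-X$, $Z-X'$ and $Z-X''$ is standard Gaussian, and the exponent is at most $4\rho/M$ times the largest of their squared norms. Hence
\begin{equation}\label{eq:warm}
\EE\int h^2d\nu_k\le3(1-8\rho/M)^{-M/2}\le4 .
\end{equation}

For $L>0$, let $f=P_k^T\min(h/L,1)$, where $P_k^T$ is the $T$th power of the kernel. Then $|f|\le1$. The operator $P_k$ is an average of orthogonal projections in $L^2(\nu_k)$, so its spectrum lies in $[0,1]$ and
\[
\cE(f)=M\,\EE\langle f,(I-P_k)f\rangle_{\nu_k}\le M\max_{0\le t\le1}t^{2T}(1-t)\le M/T .
\]
The density of $\nu_{k-1}P_k^T$ with respect to $\nu_k$ is $Lf+P_k^T(h-L)_+$, and $(h-L)_+\le h^2/L$. By \eqref{eq:poincare} and \eqref{eq:warm},
\[
\EE\,\TV(\nu_{k-1}P_k^T,\nu_k)\le CL(M^5/T)^{1/6}+4/L .
\]
With $L=(T/M^5)^{1/12}$ this is at most $C(M^5/T)^{1/12}$. Markov kernels contract total variation, so the errors of the $M$ stages add. Averaging over $G_1,\dots,G_M$ does not increase the distance. This proves \eqref{eq:tv}.

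For \eqref{eq:mse}, run the algorithm $n$ times independently with accuracy $\eta'$. Project each output onto the ball of radius $B$ centered at $Z$, and let $\hat X$ be the average. The same projection moves $X$ by at most $\|V\|^2/B$. Separating the projection error, the sampling bias and the Monte Carlo error gives
\[
\EE\big\|\hat X-\EE[X|Y,Z]\big\|^2\le3\left(\frac{3M^2}{B^2}+4B^2\eta'+\frac{B^2}{n}\right).
\]
This is at most $\eta$ for $B^2=27M^2/\eta$, $\eta'=\eta/(36B^2)$ and $n=\lceil9B^2/\eta\rceil$. The orthogonality principle now gives \eqref{eq:mse}.

\section{Proof of Theorem~\ref{thm:poincare}}
\label{app:poincare}

The main task is to show that, under (A) or (B),
\begin{equation}\label{eq:cov}
\EE\|\Cov(X,f|Y,Z)\|^2\le C\big(M^4\cE(f)\big)^{1/3}\qquad\text{whenever }|f|\le1 .
\end{equation}
Put $\bQ=\bI+\bJ$ and
\begin{align}
p(y,z)&=\int e^{-\|z-x\|^2/2-\|y-\bPhi x\|^2/2}\,\pi(dx),\nonumber\\
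\Theta(m)&=\iint\frac{e^{-\|z-m\|^2-\|y-\bPhi m\|^2}}{p(y,z)}\,dy\,dz .\label{eq:Theta}
\end{align}
Restricting the first integral to a bounded set shows that $\Theta$ is finite. We need the following fact.

\begin{lemma}\label{le:tail}
Suppose that $J_{ii}\le1/4$ and that $\pi_i$ is admissible. Fix $m\in\RN^M$, put $\theta(t)=\Theta(m^{i,t})$, and let
\[
I(\beta)=\iint e^{-\beta(x-x')^2}\,\theta\Big(\frac{x+x'}2\Big)\,\pi_i(dx)\,\pi_i(dx').
\]
Then $I(\beta-1/16)\le C_0I(\beta)$ for all $\beta\in[1/4,1/2]$, where $C_0\ge2$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

We fix the absolute constants
\[
C_1=16+\log C_0,\qquad K=e^{C_1},\qquad \kappa_0=2C_1+2,\qquad \rho=\frac1{4\kappa_0^2\sqrt{8K}} .
\]
In particular $\rho\le1/256$ and $\rho\le1/(4\kappa_0)$.

\subsection{Two Posterior Samples}

Let $X'$ be a posterior sample, independent of $X$ given $(Y,Z)$. Then $V'=Z-X'$ is standard Gaussian. Put $D=X-X'=V'-V$. Writing $m=(x+x')/2$ and $d=x-x'$, the joint law of $(X,X',Y,Z)$ is proportional to
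\begin{equation}\label{eq:joint}
\frac{e^{-\|z-m\|^2-\|y-\bPhi m\|^2}}{p(y,z)}\;e^{-d^T\bQ d/4}\;\pi(dx)\,\pi(dx')\,dy\,dz .
\end{equation}
We now define a random vector $S$, a matrix $\bLa$ and scalars $\tau,\kappa$. In both cases we put $\bA=\kappa\bI-\bLa$.

Under (A), take $S=D$, $\tau=0$, $\bLa=\bQ/2$ and $\kappa=(1+\rho)/2$. Then $\bA=(\rho\bI-\bJ)/2\succeq0$ and $\|\,|\bA|\,\|\le\rho$.

Under (B), take $\tau=2-1/\kappa_0$, $\bLa=(2\bQ^{-1}-\tau\bI)^{-1}$ and $\kappa=\kappa_0+4\kappa_0^2\rho$. The eigenvalues of $\bLa^{-1}$ lie in $[1/\kappa_0-2\rho,1/\kappa_0]$, so those of $\bLa$ lie in $[\kappa_0,\kappa]$. Hence $\bA\succeq0$ and $\|\bA\|^2\le1/(8K)$. Given $(X,X',Y,Z)$, draw $S$ from the Gaussian density proportional to
\begin{equation}\label{eq:S}
\exp\{-\|s-D\|^2/(2\tau)-s^T\bLa s/2\}.
\end{equation}
Since $(\tau\bI+\bLa^{-1})^{-1}=\bQ/2$, the integral of \eqref{eq:S} over $s$ is a constant multiple of $e^{-D^T\bQ D/4}$. The joint law that includes $S$ is therefore \eqref{eq:joint} with the factor $e^{-d^T\bQ d/4}$ replaced by \eqref{eq:S}.

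In both cases $S$ is $(\bI+\tau\bLa)^{-1}D$ plus an independent centered Gaussian vector with covariance at most $\bI$. Thus
\begin{equation}\label{eq:covS}
\EE\|S\|^6\le CM^3,\qquad \Cov(X,f|Y,Z)=\EE[Df|Y,Z]=(\bI+\tau\bLa)\,\EE[Sf|Y,Z],
\end{equation}
and $\|\bI+\tau\bLa\|\le C$.

\subsection{Reduction to a Gaussian Mixture}

Write $S_j=\varepsilon_jW_j$ with $W_j=|S_j|$, using an independent fair sign when $S_j=0$. Consider the involution
\[
(x_j,x_j',s_j)\mapsto(x_j',x_j,-s_j).
\]
It preserves the reference measure and all factors in the joint law except for $\exp(s^T\bA s/2)$. Apply it at every $j$ with $\varepsilon_j=-1$, and let $\cG$ be the $\sigma$-field generated by $Y$, $Z$ and the resulting triples. Then $W$ is $\cG$-measurable, each $X_j$ is determined by $\cG$ and $\varepsilon_j$, and the law of $\varepsilon$ given $\cG$ is proportional to $\exp(S^T\bA S/2)$.

Given all of these variables, draw $\Xi\sim\N(\bA S,\bA)$. This law has density $\exp(S^T\xi-S^T\bA S/2)$ with respect to $\gamma=\N(0,\bA)$. Given $\cG$, the law of $(\varepsilon,\Xi)$ is therefore proportional to
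\[
\exp\Big\{\sum_j\varepsilon_jW_j\xi_j\Big\}\,\gamma(d\xi).
\]
So $\Xi$ has the law $\mu_W$ of \eqref{eq:mu}. Given also $\Xi$, the signs are independent and $S_j$ has mean $W_j\tanh(W_j\Xi_j)$.

We claim that
\begin{equation}\label{eq:lamW}
\EE\|\lambda(W)\|^2\le CM .
\end{equation}
Under (A) this is Theorem~\ref{thm:mixture}(a). Under (B), we integrate out $y,z,x,x'$ and sum over the signs. Since $\cZ(w)$ is the average of $\exp(s^T\bA s/2)$ over all $s$ with $|s_j|=w_j$, the density of $W$ is $\omega\cZ$, where
\[
\omega(w)\propto e^{-\kappa\|w\|^2/2}\iint e^{-\beta\|w-x+x'\|^2}\,\Theta\Big(\frac{x+x'}2\Big)\pi(dx)\pi(dx'),
\qquad\beta=\frac1{2\tau}\in\Big[\frac14,\frac12\Big].
\]
Fix $x_{-i}$ and $x'_{-i}$. As a function of $r=w_i$, the integral over $(x_i,x_i')$ is proportional to
\[
I(\beta)\,e^{-\beta r^2+\psi(r)},\qquad \psi(r)=\log\EE\cosh(r\tilde D/\tau).
\]
Here $\tilde D$ is distributed as $x_i-x_i'$ under the normalized integrand of $I(\beta)$, and is symmetric. The normalizer $I(\beta)$ is finite for almost every $(x_{-i},x'_{-i})$, since $\cosh\ge1$ and $\omega$ is integrable.

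Lemma~\ref{le:tail} gives $\EE e^{\tilde D^2/16}\le C_0$. As $|r\tilde D|\le\tilde D^2/16+4r^2$ and $\tau\ge1$, we get $0\le\psi(r)\le\log C_0+4r^2$. By convexity, for $r\ge0$,
\[
\psi'(r)\le\frac{\psi(2r+1)}{r+1}\le C_1(r+1).
\]
For $0\le s\le r$ we have $r-s\le(r^2-s^2+1)/2$, and so $\psi(r)-\psi(s)\le C_1(r^2-s^2+1)$. This bound is uniform in $(x_{-i},x'_{-i})$. Since $\kappa/2\ge C_1+1$, integrating over these variables yields \eqref{eq:decay}. Theorem~\ref{thm:mixture}(b) now gives \eqref{eq:lamW}.

\subsection{The Covariance Bound}

Let $F(\xi)=\EE[f|\cG,\Xi=\xi]$, defined for every $\xi$ by the product law of the signs. It is smooth and bounded, with bounded gradient $\nabla F(\xi)=\Cov(S,f|\cG,\Xi=\xi)$. Put $v=\EE[\Var(f|\cG,\Xi)\,|\,\cG]$. By the Cauchy--Schwarz inequality,
\[
\int\|\nabla F\|^2d\mu_W\le\|W\|^2v .
\]
The variables $(\cG,\Xi,\varepsilon_{-j})$ determine $(X_{-j},Y,Z)$. The Efron--Stein inequality for the independent signs therefore gives
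\[
\EE v\le\sum_j\EE\,\Var(f|\cG,\Xi,\varepsilon_{-j})\le\cE(f).
\]

Let $e=\EE[Sf|\cG]$. Conditioning on $\Xi$ shows that
\[
e_i=\int\partial_iF\,d\mu_W+\int W_i\tanh(W_i\xi_i)\,F\,d\mu_W .
\]
By \eqref{eq:lambda}, $\|e\|\le(1+\|\lambda(W)\|)\|W\|\sqrt v$. We also have $\|e\|\le\|W\|$. Multiply the first bound to the power $2/3$ by the second to the power $4/3$, and apply H\"older's inequality:
\[
\EE\|e\|^2\le\Big(\EE\|W\|^6\cdot\EE(1+\|\lambda(W)\|)^2\cdot\EE v\Big)^{1/3}\le C\big(M^4\cE(f)\big)^{1/3}.
\]
Together with \eqref{eq:covS} and Jensen's inequality, this proves \eqref{eq:cov}.

\subsection{From Covariance to Variance}

Introduce the additional observation $Y'_t=t(\rho\bI-\bJ)^{1/2}X+B_t$, $0\le t\le1$, where $B$ is an independent standard Brownian motion. The posterior given $Y$, $Z$ and the path up to time $t$ depends on the path only through $Y_t'$. By the filtering equation, equivalently by stochastic localization \cite{E13,CE22}, the martingale $\EE[f|Y,Z,Y'_t]$ has quadratic variation at rate $\|(\rho\bI-\bJ)^{1/2}\Cov(X,f|Y,Z,Y'_t)\|^2$. Hence
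\begin{equation}\label{eq:loc}
\EE\,\Var(f|Y,Z)\le\EE\,\Var(f|Y,Z,Y_1')+\rho\int_0^1\EE\|\Cov(X,f|Y,Z,Y'_t)\|^2\,dt .
\end{equation}
The vector $(Y,Y'_t/\sqrt t)$ is a linear measurement in standard noise with Gram matrix $(1-t)\bJ+t\rho\bI$, which satisfies the same condition as $\bJ$. Conditioning on more measurements cannot increase $\cE(f)$. So \eqref{eq:cov} bounds the integrand in \eqref{eq:loc}.

At $t=1$ the Gram matrix is $\rho\bI$ and the posterior is a product measure. By the Efron--Stein inequality, the first term on the right of \eqref{eq:loc} is at most $\min\{1,\cE(f)\}\le\cE(f)^{1/3}$. This proves \eqref{eq:poincare}.

\section{Proof of Theorem~\ref{thm:mixture}}
\label{app:mixture}

Define a linear functional and a Hilbert seminorm on test functions by
\[
\ell_i^w(F)=\int F\,\partial_i\Pi_w\,d\gamma,\qquad \|F\|_w^2=\int\|\nabla F\|^2\,\Pi_w\,d\gamma ,
\]
where $\partial_i=\partial/\partial\xi_i$. Let $n_i(w)$ and $\tilde n_i(w)$ be the dual norms of $\ell_i^w$ and $\sum_jA_{ij}\ell_j^w$, respectively. Then $n_i=\lambda_i\sqrt\cZ$.

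These norms are bounded on bounded sets of $w$. To see this, let $u$ range over the $2^M$ vectors $(\pm w_1,\dots,\pm w_M)$. Since $\sum_uu_ie^{u^T\bA u/2}=0$,
\[
\ell_i^w(F)=2^{-M}\sum_uu_i\,e^{u^T\bA u/2}\int_0^1\!\!\int(\bA u)^T\nabla F(\xi+t\bA u)\,d\gamma\,dt .
\]
The shift of $\gamma$ by $t\bA u$ has density at most $e^{tu^T\xi}\le2^M\Pi_w$ with respect to $\gamma$, and the Cauchy--Schwarz inequality gives the claimed bound. The $\ell_j^w$ are thus vectors in a Hilbert space, and consequently
\begin{equation}\label{eq:hilbert}
\tilde n_i\le\sum_j|A_{ij}|\,n_j,\qquad \sum_i\tilde n_i^2\le\|\bA\|^2\sum_jn_j^2 .
\end{equation}

The identity $\sinh(w_i\xi_i)=\int_0^{w_i}\xi_i\cosh(s\xi_i)\,ds$ and Gaussian integration by parts give
\begin{align*}
\ell_i^w(F)&=w_i\int_0^{w_i}\!\!\int\xi_i\,F\,\Pi_{w^{i,s}}\,d\gamma\,ds\\
&=w_i\int_0^{w_i}\Big(\sum_jA_{ij}\,\ell_j^{w^{i,s}}(F)+\int(\bA\nabla F)_i\,\Pi_{w^{i,s}}\,d\gamma\Big)ds .
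\end{align*}
For $s\le w_i$ we have $\Pi_{w^{i,s}}\le\Pi_w$ pointwise, so $\|F\|_{w^{i,s}}\le\|F\|_w$. Since $\|\bA\|\le1$ in both parts of the theorem, it follows that
\begin{equation}\label{eq:volterra}
n_i\le\cT_i\big(\tilde n_i+\sqrt\cZ\big),\qquad\text{where}\quad(\cT_ih)(w)=w_i\int_0^{w_i}h(w^{i,s})\,ds .
\end{equation}

\subsection{Proof of Part (a)}

Divide \eqref{eq:volterra} by $\sqrt{\cZ(w)}$ and use $\cZ(w^{i,s})\le\cZ(w)$. This gives
\begin{equation}\label{eq:walk}
\lambda_i\le\cT_i\Big(1+\sum_j|A_{ij}|\lambda_j\Big).
\end{equation}
The operators $\cT_i$ are positive and commute, and
\[
\cT_i^{\,k}1=\frac{w_i^{2k}}{(2k-1)!!}\le\frac{w_i^{2k}}{k!}\le64^ke^{w_i^2/64}.
\]
So if the sequence $i_0,\dots,i_k$ visits the set $P$ of indices, then
\begin{equation}\label{eq:visit}
\cT_{i_0}\cdots\cT_{i_k}1\le64^{k+1}\exp\Big\{\sum_{j\in P}w_j^2/64\Big\}.
\end{equation}
Now iterate \eqref{eq:walk}. At each fixed $w$ the remainder tends to zero, by \eqref{eq:visit}, the local boundedness of $\lambda$ and the inequality $64\|\,|\bA|\,\|<1$. Therefore
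\[
\lambda_{i_0}\le\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}|A_{i_0i_1}|\cdots|A_{i_{k-1}i_k}|\;\cT_{i_0}\cdots\cT_{i_k}1 .
\]
Since $W_j^2\le2V_j^2+2V_j'^2$, the Cauchy--Schwarz inequality gives
\[
\EE\exp\Big\{\sum_{j\in P}W_j^2/32\Big\}\le\big(\EE e^{V_1^2/8}\big)^{|P|}\le(4/3)^{(k+1)/2}.
\]
The $L^2$ norm of \eqref{eq:visit} at $w=W$ is thus at most $128^{k+1}$. By the triangle inequality,
\[
\big(\EE\|\lambda(W)\|^2\big)^{1/2}\le\sum_{k\ge0}128^{k+1}\,\|\,|\bA|\,\|^k\sqrt M\le256\sqrt M .
\]

\subsection{Proof of Part (b)}

Let $k(r,s)=r\,e^{-(r^2-s^2)/2}$ for $0\le s\le r$. By \eqref{eq:decay} and \eqref{eq:volterra},
\[
\big(\sqrt\omega\,n_i\big)(w)\le\sqrt K\int_0^{w_i}k(w_i,s)\,\Big(\sqrt\omega\,\big(\tilde n_i+\sqrt\cZ\big)\Big)(w^{i,s})\,ds .
\]
We have
\[
\int_s^\infty k(r,s)\,dr=1,\qquad \int_0^rk(r,s)\,ds\le\int_0^rre^{-r(r-s)/2}ds\le2 .
\]
By Schur's test, this kernel has norm at most $\sqrt2$ on $L^2[0,B]$ for every $B$. Integrating also over $w_{-i}$,
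\[
\int_{[0,B]^M}n_i^2\,\omega\le4K\int_{[0,B]^M}(\tilde n_i^2+\cZ)\,\omega .
\]
Let $\Sigma_B=\sum_i\int_{[0,B]^M}n_i^2\omega$, which is finite by local boundedness. Summing over $i$, and using \eqref{eq:hilbert} and $\int\cZ\omega=1$, we obtain
\[
\Sigma_B\le4K\|\bA\|^2\Sigma_B+4KM\le\Sigma_B/2+4KM .
\]
Hence $\Sigma_B\le8KM$. As $B\to\infty$, $\Sigma_B$ increases to $\EE\|\lambda(W)\|^2$.

\section{Proof of Lemma~\ref{le:tail}}
\label{app:tail}

\subsection{Two-Point Priors}

A point mass is trivial. After a translation, we may assume that $\pi_i=a_0\delta_0+a_1\delta_\Delta$ with $\Delta>0$. Fix $y$ and $z_{-i}$. As a function of $t=z_i$,
\[
p(y,z)=e^{-t^2/2}P(t),\qquad P(t)=b_0+b_1e^{\Delta t},\qquad b_0,b_1>0 .
\]
For $j=0,1,2$, let
\[
k_j=\int\frac{e^{j\Delta t-t^2/2}}{P(t)}\,dt,\qquad \zeta(dt)=\frac{e^{\Delta t-t^2/2}}{P(t)}\,dt ,
\]
so that $\zeta$ has total mass $k_1$. We have $P(t-\Delta/2)\le P(t)$ and $P(t+\Delta/2)\le e^{\Delta^2/2}P(t)$. Substituting $t-\Delta/2$ for $t$ in $k_0$, and $t+\Delta/2$ for $t$ in $k_2$, gives
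\[
k_0\ge e^{-\Delta^2/8}\int e^{-\Delta t/2}d\zeta,\qquad k_2\ge e^{3\Delta^2/8}\int e^{\Delta t/2}d\zeta .
\]
By the Cauchy--Schwarz inequality, $k_1\le e^{-\Delta^2/8}\sqrt{k_0k_2}$.

At $m_i=j\Delta/2$, the integral over $z_i$ in \eqref{eq:Theta} equals
\[
k_j\;e^{-j^2\Delta^2/4}\;e^{-\|y-\bPhi m\|^2-\|z_{-i}-m_{-i}\|^2}.
\]
The factor multiplying $k_j$ at $j=1$ is $e^{(1+J_{ii})\Delta^2/4}$ times the geometric mean of its values at $j=0$ and $j=2$. Integrate over $y$ and $z_{-i}$ and apply the Cauchy--Schwarz inequality again. Since $J_{ii}\le1/4$,
\[
\theta(\Delta/2)\le e^{3\Delta^2/16}\sqrt{\theta(0)\theta(\Delta)} .
\]
As $\beta-1/16\ge3/16$, the pairs with $x\ne x'$ contribute to $I(\beta-1/16)$ at most
\[
2a_0a_1\sqrt{\theta(0)\theta(\Delta)}\le a_0^2\theta(0)+a_1^2\theta(\Delta).
\]
The right side is the contribution of the pairs with $x=x'$, which does not depend on $\beta$. Hence $I(\beta-1/16)\le2I(\beta)$.

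\subsection{Spike-and-Slab Priors}

Let $\pi_i$ have the form \eqref{eq:slab}, and define $\Delta\ge0$ by $e^{\Delta^2/2}=\max\{1,a/b(0)\}$. Let $\phi$ be the $\N(0,v)$ density with $v=1/(1+J_{ii})\in[4/5,1]$, and put $g=\pi_i*\phi=a\phi+b*\phi$. Since $|(b*\phi)'|\le b*\phi$ and $(b*\phi)(t)\ge c\,b(0)e^{-|t|}$,
\[
\frac{|g'(t)|}{g(t)}\le1+\frac{|t|}{v}\min\Big\{1,\;Ce^{\Delta^2/2+|t|-t^2/(2v)}\Big\}.
\]
If $|t|=\sqrt v\Delta+u$ with $u\ge2$, the exponent is at most $-\Delta+u-u^2/2$, so the right side is at most $C$. For smaller $|t|$ it is at most $\Delta/\sqrt v+C$. Hence $\log g$ is Lipschitz with constant
\[
L=\tfrac{\sqrt5}{2}\Delta+C .
\]

A change of variables in \eqref{eq:Theta} gives
\[
\Theta(m)=\iint\frac{e^{-\|y\|^2-\|z\|^2}}{p(y+\bPhi m,z+m)}\,dy\,dz .
\]
For fixed $x_{-i}$, the integrand defining $p(y+\bPhi m,z+m)$ is a Gaussian function of $x_i-m_i$ with variance $v$. As a function of $m_i$, the denominator is therefore a positive mixture of translates of $g$, and its logarithm is $L$-Lipschitz. Taking reciprocals and integrating preserves this property, so $\log\theta$ is $L$-Lipschitz.

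We split $I$ into three parts. The spike--spike part is $a^2\theta(0)$, whatever the argument of $I$.

The slab--slab part of $I(\beta')$ is $\int e^{-\beta'u^2}h(u)\,du$, where
\[
h(u)=\int\theta(t)\,b(t+u/2)\,b(t-u/2)\,dt,\qquad e^{-|u|}h(0)\le h(u)\le e^{|u|}h(0).
\]
It lies between $c\,h(0)$ and $Ch(0)$ for all $\beta'\in[3/16,1/2]$.

The mixed part of $I(\beta-1/16)$ is at most
\[
2a\,b(0)\,\theta(0)\int e^{(1+L/2)|x|-3x^2/16}\,dx\le Ca\,b(0)\,\theta(0)\,e^{(L+2)^2/3}\le Ca\,b(0)\,\theta(0)\,e^{\Delta^2/2},
\]
where the last step holds because $5/12<1/2$. If $a\ge b(0)$, this equals $Ca^2\theta(0)$. If $a<b(0)$, then $\Delta=0$ and $L\le C$, and it is at most $Cb(0)^2\theta(0)\le Ch(0)$. In both cases all three parts of $I(\beta-1/16)$ are at most $CI(\beta)$, which proves the lemma.

\begin{thebibliography}{99}

\bibitem{SPZ08}
P.~Schniter, L.~C. Potter, and J.~Ziniel, ``Fast Bayesian matching pursuit,'' in \emph{Proc. Information Theory and Applications Workshop}, 2008.

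\bibitem{MSE11}
T.~Michaeli, D.~Sigalov, and Y.~C. Eldar, ``Partially linear estimation with application to sparse signal recovery from measurement pairs,'' arXiv:1103.5639, 2011.

\bibitem{BB19}
R.~Bauerschmidt and T.~Bodineau, ``A very simple proof of the LSI for high temperature spin systems,'' \emph{J. Funct. Anal.}, vol.~276, 2019.

\bibitem{EKZ22}
R.~Eldan, F.~Koehler, and O.~Zeitouni, ``A spectral condition for spectral gap: Fast mixing in high-temperature Ising models,'' \emph{Probab. Theory Related Fields}, vol.~182, 2022.

\bibitem{MW24}
A.~Montanari and Y.~Wu, ``Provably efficient posterior sampling for sparse linear regression via measure decomposition,'' arXiv:2406.19550, 2024.

\bibitem{BH24}
J.~Bruna and J.~Han, ``Posterior sampling with denoising oracles via tilted transport,'' arXiv:2407.00745, 2024.

\bibitem{KLR22}
F.~Koehler, H.~Lee, and A.~Risteski, ``Sampling approximately low-rank Ising models: MCMC meets variational methods,'' arXiv:2202.08907, 2022.

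\bibitem{KSTZ26}
S.~Kumar, P.~Sarkar, K.~Tian, and Y.~Zhu, ``High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression,'' arXiv:2609.08873, 2026.

\bibitem{LXC26}
I.~Lee, X.~Xu, and Y.~Chi, ``Diffusion models are provably efficient priors for sparse recovery,'' arXiv:2611.24602, 2026.

\bibitem{RSF19}
S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{AEGP23}
A.~El~Alaoui, R.~Eldan, R.~Gheissari, and A.~Piana, ``Fast relaxation of the random field Ising dynamics,'' arXiv preprint, 2023.

\bibitem{LMRW24}
K.~Liu, S.~Mohanty, A.~Rajaraman, and D.~X. Wu, ``Fast mixing in sparse random Ising models,'' arXiv:2405.06616, 2024.

\bibitem{G70}
J.~Ginibre, ``General formulation of Griffiths' inequalities,'' \emph{Comm. Math. Phys.}, vol.~16, 1970.

\bibitem{L74}
J.~L. Lebowitz, ``GHS and other inequalities,'' \emph{Comm. Math. Phys.}, vol.~35, 1974.

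\bibitem{BFS82}
D.~Brydges, J.~Fr\"ohlich, and T.~Spencer, ``The random walk representation of classical spin systems and correlation inequalities,'' \emph{Comm. Math. Phys.}, vol.~83, 1982.

\bibitem{E13}
R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{CE22}
Y.~Chen and R.~Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{Proc. IEEE FOCS}, 2022.

\bibitem{HMRW24}
B.~Huang, S.~Mohanty, A.~Rajaraman, and D.~X. Wu, ``Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses,'' arXiv preprint, 2024.

\bibitem{V89}
S.~Verd\'u, ``Computational complexity of optimum multiuser detection,'' \emph{Algorithmica}, vol.~4, 1989.

\end{thebibliography}

\end{document}
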